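# PROBABILITY INEQUALITIES FOR POLYGONS AND THE COST OF SELF-INTERSECTION

Claude

*Autonomous unpublished manuscript*

Consider the plane $k$-gons with at most $\kappa$ self-crossings, and let $b=1+\kappa/k$. We show that their regions cut at most $(Kbn/k)^{2k}$ subsets from $n\ge k$ points, and that their $L^1$ covering numbers at radius $u\le1$ are at most $(Kb/u)^{2k}$ under every law. For $k\ge7$, large $n$ and small $u$, both bounds are sharp except for the absolute constant $K$. The Vapnik-Červonenkis index has order $k\log(2+\kappa/k)$. We deduce exponential bounds for empirical processes of independent observations, valid above a threshold which for $k\ge7$ has the best possible order, and an upper law of the iterated logarithm for slowly growing classes of polygons.

*AMS subject classifications.* Primary 60E15; secondary 60F15, 52C45, 68Q32.

*Key words and phrases.* Empirical process, constructible class, growth function, metric entropy, crossing number.

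## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random points of the plane, not necessarily identically distributed. For a Borel set $C$ put

$$\nu_n(C):=n^{-1/2}\sum_{i=1}^n\big(1_C(X_i)-\mathbb P[X_i\in C]\big),$$

and write $Lx:=\log\max(x,e)$. Given a class $\mathscr C$ of sets and $\alpha\ge\sup_{\mathscr C}\operatorname{var}\nu_n(C)$, one hopes that for moderate $M$

$$\mathbb P[\sup\nolimits_{\mathscr C}|\nu_n(C)|>M]\le K\exp\big(-(1-\varepsilon)M^2/2\alpha\big).\tag{1.1}$$

This is essentially Bernstein's inequality for a single set. It can hold only for $M$ above a threshold depending on the size of $\mathscr C$.

We measure size in three ways. The *growth function* $m^{\mathscr C}(n)$ is the largest number of subsets that $\mathscr C$ cuts from $n$ points. The *index* $V(\mathscr C)$ is the least $n$ with $m^{\mathscr C}(n)<2^n$. Finally, $N_1(u,\mathscr C,Q)$ is the number of balls of radius $u$ needed to cover $\mathscr C$ in the pseudometric $Q(C\Delta C')$.

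Alexander (1984, Theorem 2.8) found a threshold for *constructible* classes, whose members are formed by a fixed Boolean formula from sets in a class of finite index. His example is the class of polygons with at most $k$ sides, convex or not, viewed as unions of triangles. For it he obtains (1.1), under side conditions on $n$, once

$$M\ge K(\varepsilon)\big(\alpha kL(k/\alpha)\big)^{1/2}.\tag{1.2}$$

He shows that the $1/\alpha$ inside the logarithm is needed in general. Our question concerns the $k$ inside it. What geometric feature of a polygon does it pay for?

Convex $k$-gons have index $2k+2$ (Blumer et al., 1989), so for them the extra logarithm is absent. Unions of $k$ lines have index of order $kLk$ (Eisenstat, 2009), which suggests that it is present for polygons that may cross themselves freely. Csikós, Mustafa and Kupavskii (2019) showed that in dimension four it is present even for convex polytopes with $k$ facets.

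The best published bounds we know for nonconvex polygons come from counting parameters. Membership of $n$ points in a $k$-gon is decided by the signs of $2nk$ polynomials of degree at most two in $2k$ variables. The theorem of Warren (1968), used as in Goldberg and Jerrum (1995), then gives

$$m^{\mathscr C}(n)\le(Kn)^{2k}\quad(n\ge k),\qquad V(\mathscr C)\le KkLk.\tag{1.3}$$

These bounds do not distinguish a simple polygon from a tangled one.

We will show that the logarithm pays for self-crossings, and find the exact rate. If there are at most $\kappa$ crossings and $b:=1+\kappa/k$, the first bound in (1.3) can be multiplied by $(b/k)^{2k}$, and $L(k/\alpha)$ in (1.2) can be replaced by $L(b/\alpha)$. Up to constants, neither can be improved further. Thus each side has two degrees of freedom whatever $\kappa$ may be, but the resolution of each is proportional to one plus the number of crossings per side.

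Several ideas in the proofs are borrowed. Lemma 3.1 is a relative of the theorem of Ajtai et al. (1982) that $N$ points carry at most $K^N$ crossing-free graphs; separators were used for such counts by Smith (1989). Proposition 3.3 localizes Warren's argument, and runs it on a variety as in Basu, Pollack and Roy (1996). The passage from traces to covering numbers adapts Haussler (1995). Lemma 3.4 is a continuous counterpart of Eisenstat's example.

## 2. Statement of results.

Throughout, $K$ and $c$ are positive absolute constants which may change from line to line. We take $k\ge3$ and $0\le\kappa\le\binom k2$, so that $1\le b\le k$.

A *$k$-gon* is a point $p=(p_1,\dots,p_k)$ of $(\mathbb R^2)^k$, with sides $e_i:=[p_i,p_{i+1}]$, indices taken mod $k$. Its *region* $C(p)$ is the set of points about which it winds an odd number of times. To settle boundary points, we put $z\in C(p)$ when the winding number about $z+(\delta,\delta^2)$ is odd for all small $\delta>0$.

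If no three vertices are collinear, the *crossing number* of $p$ is the number of pairs of nonadjacent sides which meet. Let $\mathscr P=\mathscr P(k,\kappa)$ consist of the regions of all limits of such $k$-gons with crossing number at most $\kappa$. Thus $\mathscr P(k,0)$ contains the regions of all simple polygons with at most $k$ sides. Our upper bounds also hold for closed or open simple polygons, since a small parallel displacement of the sides exhibits these as pointwise limits of members of $\mathscr P(k,0)$.

**THEOREM 2.1.** *For all $n\ge k$, all $0<u\le1$ and all laws $Q$ on $\mathbb R^2$,*

$$m^{\mathscr P}(n)\le\Big(\frac{Kbn}{k}\Big)^{2k},\qquad N_1(u,\mathscr P,Q)\le\Big(\frac{Kb}{u}\Big)^{2k}.\tag{2.1}$$

Both the exponent and the base are correct.

**THEOREM 2.2.** *Let $k\ge7$. There are a law $Q$ and numbers $n_0,u_0>0$, the latter two depending on $k$ and $\kappa$, such that for $n\ge n_0$ and $u\le u_0$,*

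$$m^{\mathscr P}(n)\ge\Big(\frac{cbn}{k}\Big)^{2k},\qquad N_1(u,\mathscr P,Q)\ge\Big(\frac{cb}{u}\Big)^{2k}.$$

The values $n_0$ and $u_0$ come from a compactness argument and are not explicit. The next result has no such restriction.

**THEOREM 2.3.** *For all $k$ and $\kappa$,*

$$ckLb\le V(\mathscr P)\le2k\log_2(KbLb).$$

So the index is linear in $k$ exactly when $\kappa=O(k)$, and has the order $kLk$ of (1.3) exactly when $\kappa\ge k^{1+\delta}$ for some fixed $\delta>0$ and all large $k$. We have not determined whether the leading constant 2 is attained as $b\to\infty$.

We turn to probability inequalities. Call a class *separable* if each member is the pointwise limit of a sequence from a fixed countable subclass. This makes our suprema measurable, and we will see that $\mathscr P$ is separable. For $0<\alpha\le1/4$ set

$$\Gamma:=\big(\alpha kL(b/\alpha)\big)^{1/2}.$$

**THEOREM 2.4.** *Let $\mathscr C\subset\mathscr P$ be separable, let $0<\varepsilon<1$ and $0<\alpha\le1/4$, and suppose $\operatorname{var}\nu_n(C)\le\alpha$ for all $C\in\mathscr C$.*

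(i) *If $K\varepsilon^{-1}\Gamma\le M\le\varepsilon\alpha n^{1/2}/4$, then*

$$\mathbb P[\sup\nolimits_{\mathscr C}|\nu_n(C)|>M]\le\exp\big(-(1-\varepsilon)M^2/2\alpha\big).$$

(ii) *If $M\ge K\varepsilon^{-1}(kLb)^{1/2}$, then*

$$\mathbb P[\sup\nolimits_{\mathscr C}|\nu_n(C)|>M]\le\exp\big(-2(1-\varepsilon)M^2\big).$$

These thresholds are already needed for the uniform law $\lambda$ on the unit square.

**THEOREM 2.5.** *Let the $X_i$ be iid $(\lambda)$ and $k\ge7$.*

(i) *For all $n\ge1$,*

$$c\min(n,kLb)^{1/2}\le E\sup\nolimits_{\mathscr P}|\nu_n(C)|\le K\min(n,kLb)^{1/2}.$$

(ii) *If $0<\alpha\le1/4$, $\mathscr C_\alpha:=\{C\in\mathscr P:\lambda(C)<\alpha\}$ and $n\alpha\ge KkL(b/\alpha)$, then*

$$\mathbb P[\sup\nolimits_{\mathscr C_\alpha}|\nu_n(C)|>c\Gamma]\ge c.$$

At $M=c\Gamma$ the right side of (1.1), with $\varepsilon=1/2$, is $K\exp(-ckL(b/\alpha))$. Hence (1.1) fails there as soon as $kL(b/\alpha)$ is large.

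In the iid case $\varepsilon$ can be traded for a power of $M$. Talagrand (1994, Theorem 1.1) proved that if $N_1(u,\mathscr C,Q)\le(A/u)^v$ for all $Q$ and $u\le1$, then for $M^2\ge v/2$ the tail is at most $K(A)M^{-1}(K(A)M^2/v)^ve^{-2M^2}$. By (2.1) we get the following.

**COROLLARY 2.6.** *If the $X_i$ are iid and $M^2\ge k$, then*

$$\mathbb P[\sup\nolimits_{\mathscr P}|\nu_n(C)|>M]\le M^{-1}(K_bM^2/k)^{2k}e^{-2M^2},$$

*where $K_b$ depends only on $b$. In particular it is an absolute constant for simple polygons.*

Finally, Alexander's law of the iterated logarithm (1984, Theorem 2.13) extends to growing classes of polygons.

**COROLLARY 2.7.** *Let $\mathscr C_n\subset\mathscr P(k_n,\kappa_n)$ be an increasing sequence of separable classes. Put $b_n:=1+\kappa_n/k_n$ and $\alpha_n:=\sup_{\mathscr C_n}\operatorname{var}\nu_n(C)$. If $k_nL(b_n/\alpha_n)=o(LLn)$, then*

$$\limsup_n\frac{\sup_{\mathscr C_n}|\nu_n(C)|}{(2\alpha_nLLn)^{1/2}}\le1\quad a.s.$$

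## 3. Proofs.

We first describe the plan for Theorem 2.1. Given a polygon, we triangulate the plane so that each triangle meets about $b$ sides. A point is then compared only with those sides, and not with all $k$. The triangulation depends on the polygon, which creates two difficulties. Its vertices are new parameters and would raise the exponent; we remove them by tying the triangulation algebraically to the polygon. Also, we must say which triangle contains which point. Warren's argument reduces this to a question about $2k$ points only, and planarity makes that question cheap.

Boundary points can be disposed of at once. Given a member of $\mathscr P$, translate its polygon by $-(\delta,\delta^2)$. Then move it by $o(\delta^2)$ to a polygon with rational vertices, no three collinear, and crossing number at most $\kappa$. As $\delta\to0$, each fixed point is eventually off the new polygon, and in its region precisely when it was in the original one. So $\mathscr P$ and $\mathscr C_\alpha$ are separable. Moreover, on a given finite set each member of $\mathscr P$ agrees with the region of a polygon which has at most $\kappa$ crossings and satisfies any prescribed finite list of general position conditions.

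Fix a triangle $T$. A *type* is a simple combinatorial triangulation of a triangle, with its outer vertices identified with the corners of $T$ and its faces, edges and vertices numbered once and for all. There are at most $K^r$ types with at most $r$ faces (Tutte, 1962). A *realization* of a type is a choice $w$ of positions for the inner vertices making every face positively oriented. The faces then tile $T$, because the number of faces covering a point off the edges equals the winding number of $\partial T$ about that point.

**LEMMA 3.1.** *Fix a type with $r$ faces and $N$ points of $T$. The realizations having none of these points on an edge produce at most $K^{r+N}$ assignments of the points to the faces.*

PROOF. The adjacency graph of the faces is planar and has degrees at most 3. By Lipton and Tarjan (1979), a planar graph on $t$ vertices can be split into two mutually nonadjacent parts, each of size at most $t/2$, by deleting $Kt^{1/2}$ vertices. So any set of $t$ faces can be bisected, as evenly as possible, with at most $Kt^{1/2}$ adjacencies cut.

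Bisect repeatedly. With $R:=\lceil\log_2r\rceil$, level $j\le R$ is a partition of the faces into at most $2^j$ sets of size at most $s:=2^{R-j}$. For such a set $U$, let $\beta(U)$ be the number of edges bordering exactly one face of $U$. Then $\beta(U)\le3s$, and at level $j$

$$\sum_U\beta(U)\le3+K\sum_{i<j}2^i2^{(R-i)/2}\le Krs^{-1/2}.$$

In any realization, join these $\beta(U)$ edges to a point in general position. On our $N$ points, the union of the faces of $U$ agrees with the symmetric difference of the resulting $\beta(U)$ triangles. Triangles cut at most $(1+t)^6$ subsets from $t$ points.

Suppose the points have been assigned at level $j-1$, and let $N_U$ be the number assigned to the parent of $U$. Then $\sum_UN_U\le2N$. Since $\log(1+t)\le2\log s+t/s^2$, the logarithm of the number of ways to continue to level $j$ is at most

$$6\sum_U\beta(U)\log(1+N_U)\le Krs^{-1/2}\log s+KN/s.$$

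Summing over $s=1,2,4,\dots$ gives $K(r+N)$. □

**LEMMA 3.2.** *Let $p$ be a $k$-gon in the interior of $T$ with no three vertices collinear, no three sides concurrent, and at most $\kappa$ crossings. There is a realization of a type with at most $Kk/b$ faces in which each closed face meets at most $19b$ sides.*

PROOF. We use the cutting theorem of de Berg and Schwarzkopf (1995). Given $k$ segments with $\chi$ intersections and $1\le t\le k$, it divides the plane into at most $K(t+\chi t^2/k^2)$ possibly unbounded triangles, the interior of each meeting at most $k/t$ segments. Here $\chi\le k+\kappa=bk$, so $t=k/b$ gives $Kk/b$ cells.

Choose a triangle $T'$ in the interior of $T$ whose interior contains $p$, and intersect the cells with $T'$. Join an interior point of each resulting cell to every vertex on its boundary, and triangulate $T\setminus T'$ without new vertices. This gives a triangulation with at most $Kk/b$ vertices, hence at most $Kk/b$ faces. The interior of each face meets at most $b$ sides.

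A side which meets a face but not its interior either contains a corner of the face or has an endpoint on its boundary. By general position there are at most 6 sides of the first kind and 12 of the second. □

Let $\mathscr H$ be the class of intersections of six open half planes. Its index is an absolute constant. The main step is the following.

**PROPOSITION 3.3.** *Let $S_0\subset\mathbb R^2$ and $\mathscr G\subset\mathscr P$ be finite. There is an integer $J\le Kk$, and for each $C\in\mathscr G$ a list $D_1(C),\dots,D_J(C)$ of sets in $\mathscr H$, such that:*

(a) *$C$ agrees on $S_0$ with $D_1(C)\Delta\cdots\Delta D_J(C)$;*

(b) *if $S\subset S_0$ has at most $n$ points and $n\ge k$, there are at most $(Kbn/k)^{2k}$ different lists $(D_j(C)\cap S)_{j\le J}$, $C\in\mathscr G$.*

PROOF. Represent each $C\in\mathscr G$ on $S_0$ by a polygon $p$ with at most $\kappa$ crossings, and choose $T$ with $S_0$ and all these polygons in its interior. We may assume that no three sides of any $p$ are concurrent. We may also assume that no vertex of $p$ is collinear with two other points taken from its vertices, $S_0$ and the corners of $T$. Write $[x,y,z]$ for the orientation determinant of three points.

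*Step 1: codes.* For each $p$ take a triangulation from Lemma 3.2, and perturb its inner vertices into general position. Sides which missed a closed face still miss it. Let $I_F$ be the set of $i$ for which $e_i$ meets the face $F$. Then $|I_F|\le19b$ and $\sum_F|I_F|\le Kk$.

The *itinerary* of $p$ records the face containing $p_1$ and then, as $p$ is traversed, each exit through one of the three edges of the current face and each arrival at a vertex of $p$. Apart from the initial face it is a word of length at most $Kk$ in four letters. Together with the type, it determines the sets $I_F$.

The *structural polynomials* $q_1,\dots,q_t$ are the determinants of the faces and, for each $F$ and $i\in I_F$, the ten determinants formed from $p_i$, $p_{i+1}$ and the corners of $F$. They have degree at most two in $(p,w)$, and $t\le Kk$. The *code* of $p$ consists of the type, the itinerary and the signs of the $q_j$. There are at most $K^k$ codes, so we may treat one code at a time.

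Fix a code, with $\rho\le Kk$ inner vertices. Let $U\subset\mathbb R^{2k+2\rho}$ be the open set where the $q_j$ have the prescribed signs. At every point of $U$, $w$ is a realization and the polygon has the prescribed itinerary. Indeed, the ten signs for $(F,i)$ determine whether the endpoints of $e_i$ lie in $F$, and through which edges $e_i$ enters and leaves it.

Choose a corner $w_F$ of each face. For $s\in S_0$, let $\mathscr Q(s,F)$ consist of the three determinants formed by $s$ with an edge of $F$, together with

$$[s,p_i,p_{i+1}],\qquad[s,w_F,p_i],\qquad[s,w_F,p_{i+1}],\qquad i\in I_F.$$

We call these *point polynomials*. Note that $|\mathscr Q(s,F)|\le60b$.

*Step 2: tying $w$ to $p$.* Define a smooth map $g:U\to\mathbb R^{2\rho}$ by

$$g(p,w):=\nabla_w\sum_{j\le t}\log|q_j(p,w)|.$$

For each of our finitely many polygons $p$ with this code, the section $U_p:=\{w:(p,w)\in U\}$ is nonempty, open and bounded. The $w\in U_p$ at which some point polynomial vanishes form a null set, by the general position of $p$. The image of this set under $g(p,\cdot)$ is null too. By Sard's theorem we can choose a regular value $a$ of $g$ outside all these images.

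The function $\sum_j\log|q_j(p,w)|-a\cdot w$ tends to $-\infty$ at the boundary of $U_p$. So it has a maximum at some $w(p)\in U_p$. There $g(p,w(p))=a$, and therefore no point polynomial vanishes. From now on we use the triangulation $w(p)$.

Let $Y$ be the algebraic set of $(p,w,\mu)\in\mathbb R^{2k+2\rho+t}$ satisfying

$$\mu_jq_j=1\quad(j\le t),\qquad\sum_j\mu_j\nabla_wq_j=a.$$

The part $Y^+$ of $Y$ over $U$ is a union of connected components of $Y$. It is diffeomorphic to $g^{-1}(a)$, so it is a manifold of dimension $2k$. Let $y(p)\in Y^+$ be the point over $(p,w(p))$.

*Step 3: the lists.* For each face $F$, put its interior in the list if $w_F\in C(p)$, and put in the empty set otherwise. For each $i\in I_F$, put in the interior of

$$\{z\in F:[w_F,z]\text{ meets }e_i\},$$

which belongs to $\mathscr H$. Use an order fixed by the code, and pad with empty sets to a common length $J\le Kk$. The parity of the winding number changes each time a side is crossed, so (a) holds.

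Let $F_p(s)$ be the face containing $s$. Given the code, the trace of the list on $S$ is determined by the following data:

1. the values $1_{C(p)}(w_F)$, for which there are at most $K^k$ choices;
2. the faces $F_p(s)$, $s\in S$, and the signs at $y(p)$ of the polynomials in
$$A(p):=\bigcup_{s\in S}\mathscr Q(s,F_p(s)).$$

It remains to count the data of the second kind.

*Step 4: the count.* Give each point polynomial $q$ a level $\varepsilon_q>0$, smaller than $|q(y(p))|$ for all our $p$. Choose the levels so that no $2k+1$ of the equations $q^2=\varepsilon_q^2$ have a common solution on $Y^+$. Almost every choice does this, since a smooth image of $Y^+$ in $\mathbb R^{2k+1}$ is null.

Fix $p$, and let $Z$ be the component containing $y(p)$ of the closed set

$$\{y\in Y^+:q(y)^2\ge\varepsilon_q^2\text{ for all }q\in A(p)\}.$$

Choose $y\in Z$ at which $B:=\{q\in A(p):q(y)^2=\varepsilon_q^2\}$ is as large as possible. Then $|B|\le2k$. Let $W$ be the component containing $y$ of the algebraic set

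$$Y_B:=Y\cap\{q^2=\varepsilon_q^2\text{ for all }q\in B\}.$$

We claim that $W\subset Z$. Certainly $W\subset Y^+$, and $W\cap Z$ is closed in $W$. At a point of $W\cap Z$ the inequalities for $q\in A(p)\setminus B$ are strict, by maximality. As $W$ is locally connected, $W\cap Z$ is also open in $W$, and the claim follows.

The polynomials of $A(p)$ have constant signs on $Z$. Hence at any point of $W$ the face containing $s$ is $F_p(s)$, and the signs are those at $y(p)$. The data of the second kind can therefore be read off from the pair $(B,W)$.

To specify $B$, first give the multiset of points of $S$ to which its members belong. There are at most $\binom{n+2k}{2k}\le(Kn/k)^{2k}$ choices. Next give the faces $F_p(s)$ for these at most $2k$ points; by Lemma 3.1 there are at most $K^k$ choices. Finally select each member of $B$ from its set $\mathscr Q(s,F_p(s))$, in at most $(60b)^{2k}$ ways altogether.

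By Milnor (1964), a real algebraic set in $\mathbb R^d$ defined by equations of degree at most 4 has at most $4\cdot7^{d-1}$ components. For $Y_B$ we have $d\le Kk$, so there are at most $K^k$ choices of $W$. Multiplying these counts proves (b). □

PROOF OF THEOREM 2.1. For the first bound, apply the proposition to a set $S_0=S$ of $n$ points, with $\mathscr G$ containing one representative of each trace.

For the second, it suffices to bound the size $N$ of a finite class $\mathscr G\subset\mathscr P$ whose members are at mutual $Q$-distances greater than $u/2$. By the law of large numbers we may replace $Q$ by a law with finite support $S_0$. Take the lists given by the proposition.

Haussler, Littlestone and Warmuth (1994) showed that a class of index $v$ admits a prediction rule with the following property. From $n$ iid $(Q)$ points, labelled by membership in an unknown member $D$ of the class, it forms a set $\hat D$ with $EQ(\hat D\Delta D)\le2v/n$. Apply the rule for $\mathscr H$ to each $D_j(C)$, using one sample throughout, and let $\hat C:=\hat D_1\Delta\cdots\Delta\hat D_J$. By (a),

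$$EQ(\hat C\Delta C)\le KJ/n\le u/8$$

for a suitable $n$ with $k\le n\le Kk/u$.

By Markov's inequality there is a sample for which $Q(\hat C\Delta C)\le u/4$ for at least $N/2$ members of $\mathscr G$. These members have different sets $\hat C$, so their lists have different traces on the sample. Now (b) gives $N\le2(Kb/u)^{2k}$. □

PROOF OF THEOREM 2.2. We use star polygons. Let

$$\ell:=\min\big(1+\lfloor(b-1)/2\rfloor,\lfloor k/6\rfloor\big)\ge b/12,\qquad\gamma:=\pi\ell/k.$$

Choose $\theta_j\in[j\gamma,(j+\tfrac12)\gamma]$ for $1\le j\le2k$, and extend by $\theta_{j+2k}:=\theta_j+2\pi\ell$. Consecutive angles differ by at most $\pi/4$.

Let the $i$th line pass through the points of the unit circle with arguments $\theta_{2i-1}$ and $\theta_{2i}$. As the argument runs from $\theta_{2i}$ to $\theta_{2i+1}$, the radial coordinate of line $i$ increases from 1, while that of line $i+1$ decreases to 1. So these lines meet at an argument in this interval, outside the circle. The $k$ lines thus form a polygon which is a polar graph, winds $\ell$ times about the origin, and lies in the disc of radius 3. Call its region $C_\theta$.

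The arguments on side $i$ lie in $[(2i-2)\gamma,(2i+\tfrac32)\gamma]$. Hence side $i$ meets at most four sides on each of the other $\ell-1$ turns. At most $2k(\ell-1)\le\kappa$ nonadjacent pairs meet, so $C_\theta\in\mathscr P$. Counting crossings of an outward ray shows that the winding number about the point of the circle with argument $\varphi\not\equiv\theta_j$ is

$$\ell-\#\{i\le k:\varphi\in(\theta_{2i-1},\theta_{2i})\bmod2\pi\}.\tag{3.1}$$

For almost every $\theta$, the $2k$ points on the circle are distinct and no three of the lines are concurrent. Then $C_\theta$, even modulo null sets, determines the polygon, and so determines $\theta$ up to the choice of a first side. These relabellings preserve volume. Keeping the lexicographically least one and using inner regularity, we find a compact set $\Theta$ of such $\theta$, with

$$\operatorname{vol}\Theta\ge(2k)^{-1}(\gamma/2)^{2k}\ge(cb/k)^{2k},$$

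on which $\theta\mapsto C_\theta$ is one-to-one modulo null sets.

Let $\eta>0$ be less than a third of the least angular separation of the $2k$ points, over all $\theta\in\Theta$. By compactness there is $\delta>0$ such that, for $\theta,\theta'\in\Theta$,

$$\operatorname{area}(C_\theta\Delta C_{\theta'})<\delta\quad\text{implies}\quad\max_j|\theta_j-\theta_j'|<\eta.$$

In that case (3.1) shows that, apart from endpoints, $C_\theta\Delta C_{\theta'}$ meets the circle in exactly the $2k$ disjoint arcs between $\theta_j$ and $\theta'_j$.

Let $Q$ be the average of the uniform laws on the unit circle and on the disc of radius 3. For small $u$, two parameters whose regions lie in one ball of radius $u$ satisfy $\sum_j|\theta_j-\theta_j'|\le8\pi u$. Each ball therefore accounts for a volume of at most $(16\pi u)^{2k}/(2k)!\le(Ku/k)^{2k}$ in $\Theta$. This proves the bound on $N_1$.

The polygons have bounded length, so some finite grid meets every set $C_\theta\Delta C_{\theta'}$ of area at least $\delta$. For large $n$, complete this grid to $n$ points by adding at least $n/2$ equally spaced points of the circle. Two parameters giving the same trace then differ by at most $4\pi/n$ in each coordinate. Hence $m^{\mathscr P}(n)\ge(n/4\pi)^{2k}\operatorname{vol}\Theta$. □

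For the remaining lower bounds we need many polygons which are far apart.

**LEMMA 3.4.** *Let $k\ge7$ and $0<\alpha\le1/4$. Then $\mathscr C_\alpha$ contains at least $\exp(ckL(b/\alpha))$ sets whose mutual $\lambda$-distances are at least $c\alpha$.*

PROOF. Put

$$h:=\max(1,\lfloor(b-1)/3\rfloor),\qquad J:=\lfloor(k-3)/4h\rfloor,\qquad N:=hJ.$$

Then $h\ge b/7$, $J\ge1$ and $N\ge k/14$. Let $\delta:=2^{-30}\alpha$ and $\eta:=\delta/h$. Map the square affinely onto $[0,1]\times[0,3J]$, and divide this into $J$ blocks of height 3. A *random strip* in the block with base at height $y_0$ is

$$\{(x,y):0\le x\le1,\ 0<y-y_0-a-tx<\eta\},$$

with $(a,t)$ uniform on $[0,1]^2$. Its area is $\eta$. A configuration $\omega$ consists of $h$ independent random strips in each block. Let $A(\omega)$ be their symmetric difference, so that $\lambda(A(\omega))\le\delta/3<\alpha$.

To realize $A(\omega)$ by a polygon, start at $(0,0)$ and visit the strips block by block. Go around three sides of each strip, and pass from one strip to the next along $x=0$. Finish by way of $(0,3J)$ and $(-1,0)$. This takes $4N+3\le k$ vertices, and the region agrees almost everywhere with $A(\omega)$ on the rectangle. If $h=1$ the polygon is simple. If $h\ge2$, at most $J\binom{4h+1}2\le3hk\le\kappa$ nonadjacent pairs of sides meet. In either case the region is in $\mathscr P$.

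Say that a strip $R$ is *covered* by a collection of strips $R_l$ if $\sum_l\operatorname{area}(R\cap R_l)>\eta/4$. Fix $R$, with parameters $(a,t)$. Let $R'$ be a random strip in the same block, with parameters $(a',t')$, and put $\xi:=\operatorname{area}(R\cap R')/\eta$. A given point lies in $R'$ with probability at most $\eta$, so $E\xi\le\eta$. Also $\xi\le\min(1,2\eta/|t-t'|)$.

If $\xi>0$ and $|t-t'|\le\eta^{2/3}$, then $|a-a'|\le2\eta^{2/3}$. This event has probability at most $8\eta^{4/3}$, and off it $\xi\le2\eta^{1/3}$. Hence $E\xi^2\le10\eta^{4/3}$. A sum of at most $h$ independent copies of $\xi$ has mean at most $\delta\le1/8$ and variance at most $10\delta\eta^{1/3}$. By Chebyshev's inequality, $R$ is covered by at most $h$ independent random strips with probability at most $\eta^{1/3}$.

Let $\pi(\omega)$ be the probability that a random strip in a uniformly chosen block is covered by $\omega$. Call $\omega$ *good* if $\pi(\omega)\le4\eta^{1/3}$ and at most $N/4$ of its strips are covered by its other strips. By Markov's inequality, $\omega$ is good with probability at least $1/2$.

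Fix a good $\omega$ and take $\omega'$ at random. The number of strips of $\omega'$ covered by $\omega$ is a sum of independent indicators, with mean $N\pi(\omega)$. By Chernoff's bound, it is at least $N/2$ with probability at most

$$(8e\eta^{1/3})^{N/2}\le\eta^{N/12}.$$

Suppose it is less than $N/2$ and $\omega'$ is good. Then at least $N/4$ strips of $\omega'$ have half their area outside all other strips of both configurations. So

$$\lambda(A(\omega)\Delta A(\omega'))\ge\frac{N\eta/8}{3J}=\frac{\delta}{24}.$$

It follows that a maximal $\delta/24$-separated family of good configurations has at least $\frac12\eta^{-N/12}\ge\eta^{-N/24}$ members. Since $1/\eta\ge b/\alpha$, the lemma follows. □

PROOF OF THEOREM 2.3. If $n=tk\ge k$ and $m^{\mathscr P}(n)=2^n$, then (2.1) gives $2^{t/2}\le Kbt$. This implies first $t\le KLb$, and then $t\le2\log_2(KbLb)$, which gives the upper bound.

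The lower bound is trivial for $k<7$. For $k\ge7$, recall that a class of index $v$ has at most $(K/u)^{v}$ members at mutual $L^1$ distances at least $u$ (Haussler, 1995). Compare this with Lemma 3.4 at $\alpha=1/4$. □

PROOF OF THEOREM 2.4. Let $Z:=\sup_{\mathscr C}|\nu_n(C)|$. Take an independent copy $(X_i')$ of the sample and independent random signs $\sigma_i$, and put

$$g_i(C):=1_C(X_i)-1_C(X_i'),\qquad D:=E\sup_{\mathscr C}\Big|n^{-1/2}\sum_{i\le n}\sigma_ig_i(C)\Big|.$$

Symmetrization gives

$$EZ\le D\le2EZ.\tag{3.2}$$

Let $\hat\alpha:=\sup_{\mathscr C}n^{-1}\sum_i g_i(C)^2\le1$. If $Q$ is the empirical law of all $2n$ points, then $n^{-1}\sum_i(g_i(C)-g_i(C'))^2\le4Q(C\Delta C')$. Apply Dudley's entropy bound conditionally on the points, using (2.1), and then Jensen's inequality. This gives

$$D^2\le Kk\,(E\hat\alpha)\log(Kb/E\hat\alpha),\tag{3.3}$$

where the right side increases with $E\hat\alpha\in(0,1]$. In particular,

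$$EZ\le K(kLb)^{1/2}.\tag{3.4}$$

Changing one observation changes $Z$ by at most $n^{-1/2}$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\mathbb P[Z>EZ+t]\le e^{-2t^2}$, and (ii) follows.

Since $g_i^2=|g_i|$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6) give $E\hat\alpha\le2\alpha+Kn^{-1/2}D$. By (3.3), $D^2\le Kk(\alpha+n^{-1/2}D)L(b/\alpha)$. Hence

$$EZ\le K\Gamma\qquad\text{whenever }n\alpha\ge kL(b/\alpha).\tag{3.5}$$

The inequality of Klein and Rio (2005, Theorem 1.1), which needs only independence, states in our notation that

$$\mathbb P[Z>EZ+t]\le\exp\Big(-\frac{t^2}{2\alpha+n^{-1/2}(4EZ+3t)}\Big),\qquad t>0.\tag{3.6}$$

Under the hypothesis of (i), (3.5) applies and $EZ\le\varepsilon M/8$. Take $t=M-EZ$. The numerator in (3.6) is at least $(1-\varepsilon/4)M^2$, and the denominator is at most $2\alpha+4Mn^{-1/2}\le2\alpha(1+\varepsilon/2)$. This proves (i). □

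PROOF OF THEOREM 2.5. We begin with (ii), keeping the notation of the last proof with $\mathscr C=\mathscr C_\alpha$. Take $N\ge2$ sets from Lemma 3.4, with $\log N$ of order $kL(b/\alpha)$.

For two of them, $C$ and $C'$, the sum $\sum_i(g_i(C)-g_i(C'))^2$ is at least the number of $i$ with $X_i\in C\Delta C'$ and $X_i'\notin C\Delta C'$. This number is binomial with mean at least $cn\alpha$. Since $n\alpha\ge KkL(b/\alpha)$, Chernoff's bound shows that with probability at least $1/2$ all the vectors $(g_i(C))_{i\le n}$ are at mutual Euclidean distances at least $d:=(cn\alpha)^{1/2}$.

Sudakov's minoration for random signs (Talagrand, 2021, Section 6.4) applies to $N$ vectors with entries in $[-1,1]$ and mutual distances at least $d$. It bounds the expected maximum of the signed sums below by $c\min(d(\log N)^{1/2},d^2)$. With (3.2), this gives $EZ\ge c\Gamma$. On the other hand, (3.5) and (3.6) give $EZ^2\le K\Gamma^2$. The Paley-Zygmund inequality now proves (ii).

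The upper bound in (i) follows from (3.4) and $|\nu_n|\le n^{1/2}$. Taking $\alpha=1/4$ above gives the lower bound for $n\ge n_1:=\lceil KkLb\rceil$. For iid observations, $n^{-1/2}E\sup_{\mathscr P}|\nu_n(C)|$ is nonincreasing in $n$, by Jensen's inequality. It is therefore at least $c$ for $n\le n_1$. □

PROOF OF COROLLARY 2.7. The numbers $s_n^2:=n\alpha_n$ are nondecreasing, and by hypothesis $n/Ln\le s_n^2\le n$ for large $n$. Fix $0<\varepsilon<1/2$ and $\theta>1$. Group the indices into blocks on which $\theta^j<s_n^2\le\theta^{j+1}$, and let $n_j$ be the last index of block $j$ if that block is nonempty. Then $LLn\sim\log j$ uniformly on block $j$.

Let $\|\cdot\|_j$ denote the supremum norm over $\mathscr C_{n_j}$, and put

$$S_n:=n^{1/2}\nu_n,\qquad x_j:=(1+2\varepsilon)s_{n_j}(2LLn_j)^{1/2}.$$

For large $j$, Theorem 2.4(i) gives

$$\mathbb P[\|S_{n_j}\|_j>x_j]\le\exp\big(-(1-\varepsilon)(1+2\varepsilon)^2LLn_j\big),$$

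which is summable. For $n\le n_j$, Jensen's inequality and (3.5) give $E\|S_{n_j}-S_n\|_j\le E\|S_{n_j}\|_j=o(x_j)$. Hence by Ottaviani's inequality, for large $j$,

$$\mathbb P\big[\max_{n\le n_j}\|S_n\|_j>(1+\varepsilon)x_j\big]\le2\,\mathbb P[\|S_{n_j}\|_j>x_j].$$

By the Borel-Cantelli lemma the upper limit in the corollary is almost surely at most $(1+\varepsilon)(1+2\varepsilon)\theta^{1/2}$. Let $\varepsilon\downarrow0$ and $\theta\downarrow1$. □
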